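\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cc}{\mathtt{cc}}
\newcommand{\hcc}{\widehat{\cc}}
\newcommand{\hTheta}{\widehat{\Theta}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Number of Connected Components in a Graph with a Spectral Gap:\\
Estimation via Counting Returning Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each vertex of an $N$-vertex graph is kept with probability $p$, and the induced subgraph is observed. Khetan, Shah and Oh estimate the number of connected components from such a sample when a lower bound $\lambda$ on the spectral gap of the Laplacian is known. We improve both the variance term and the bias term of their guarantee, and then study the best accuracy that any estimator can reach. For graphs with degrees at most $d$ and no isolated vertices, we obtain a mean squared error of order $(N/\lambda)^2e^{-c\Phi}$, where $\Phi$ is an explicit function of $N,d,\lambda$ and $p$. We prove that this exponent is optimal up to a constant factor when $\lambda/d$ is a small constant, and also for arbitrarily small $\lambda/d$ when $\lambda\ge\log N$ and $p\le1/2$. The main idea is that a continuous-time random walk on the unobserved graph can be simulated exactly inside the sample, up to time $\log(1/(1-p))$. Counting the walks that return replaces the enumeration of patterns and takes nearly linear time.
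\end{abstract}

\section{Introduction}

A network is often known only through a sample of its vertices and the edges among them. The number of connected components is hard to read from such a sample, because sampling erases some components and breaks others into pieces. A spectral gap limits both effects, since it forces each component to be large and well connected. This paper quantifies how much a spectral gap helps.

\bigskip\noindent
{\bf Problem statement and approach.}
Let $G$ be a simple graph on $N$ vertices with $\cc(G)$ components. Throughout, $G$ has no isolated vertices. Write $L=D-A$ for its Laplacian, where $D$ is the degree matrix and $A$ the adjacency matrix. We assume that all degrees are at most $d$, so the spectrum of $L$ lies in $[0,2d]$. We also assume that $G$ has \emph{gap at least} $\lambda>0$, meaning that every nonzero eigenvalue of $L$ is at least $\lambda$. The sample $\Omega$ contains each vertex independently with probability $p\in(0,1)$. An estimator sees the induced subgraph $G_\Omega$ and knows $N,d,\lambda,p$. We measure the amount of sampling by
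\[
t\equiv\log\frac1{1-p}\,,
\]
so that $t\ge p$, and $t\le2p$ if $p\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

If $u$ lies in a component with $\omega$ vertices, testing $L$ on the indicator of $u$ gives $\omega-1\ge\deg(u)\ge\lambda(1-1/\omega)$. Hence
\begin{equation}\label{eq:basic}
\deg(u)\ge\lambda/2,\qquad \omega\ge\lambda,\qquad \cc(G)\le N/\lambda .
\end{equation}
The natural scale for the error is therefore $N/\lambda$. We estimate the \emph{excess trace}
\[
\cE(f)\equiv\Tr f(L)-\Tr f(D)
\]
for a function $f$ that equals one at zero and is small on $[\lambda/2,2d]$. The first trace approximates the nullity of $L$, which is $\cc(G)$. Subtracting the second reduces the scale of the bias from $N$ to $N/\lambda$. We take $f$ to be a combination of exponentials $e^{-sx}$ with $s\le t$, because $\cE(e^{-sx})$ is the mean of a simple count that can be simulated on $G_\Omega$.

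\bigskip\noindent
{\bf Related work.}
Frank \cite{Fra78} gave unbiased estimators for forests and unions of cliques. Klusowski and Wu \cite{KW20} found the minimax rate for chordal graphs of bounded clique number, gave smoothed estimators for all chordal graphs, and showed that high degrees and long induced cycles are obstacles in general. Their guarantees rely on chordality and do not use a gap.

The closest work is that of Khetan, Shah and Oh \cite{KSO18}, who introduced the spectral approach to this problem. They combine a polynomial of degree $m$ with unbiased estimates of $\Tr L^k$ obtained from pattern counts. Let the $i$-th component have $\omega_i$ vertices and maximum degree $d_i$. For $\beta\ge2d$, $\alpha\in(0,1)$ with $\alpha\le\lambda/\beta$, and $\gamma=(1-\alpha)/(1+\alpha)$, their theorem for general graphs states that
\begin{equation}\label{eq:kso}
\E\big[(\hcc-\cc(G))^2\big]\le\frac{g(m)(1-p^m)}{p\beta^2}\sum_i\omega_i^2d_i^2\Big(1+(d_ip)^{1-2m}\Big)+\gamma^{2m}N^2,
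\qquad g(m)=O(2^{m^2}).
\end{equation}
We know of no later improvement of \eqref{eq:kso} and of no lower bound in terms of the gap.

For a union of cliques the problem is close to support size estimation. Wu and Yang \cite{WY19} showed that, with $n$ samples and masses at least $1/k$, the minimax risk there is $k^2\exp(-\Theta(1+n/k+\sqrt{n\log k/k}))$. We follow their scheme of polynomial approximation for upper bounds and moment matching for lower bounds. Connectivity after vertex sampling is studied in \cite{CGGHK17}, where $p\ge C\sqrt{\log N/\kappa}$ is shown to suffice for $\kappa$-vertex-connected graphs, and in \cite{BRT16} through matrix concentration.

We borrow several tools. Return frequencies of random walks are used to estimate spectra in \cite{CKSV18}, in a model where the algorithm can walk on the original graph. Driving coalescing walks by shared Poisson clocks is a graphical construction in the sense of Harris \cite{Har78}. Identity \eqref{eq:shift} below is a finite-dimensional case of Koplienko's trace formula \cite{Kop84}. Merging components over rounds of sampling is the layering technique of \cite{GK13,CGGHK17}. The polynomial inequality in our lower bound follows Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ99}.

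\bigskip\noindent
{\bf Contributions.}
Theorem~\ref{thm:pattern} improves each term of \eqref{eq:kso} under the same hypotheses. Theorem~\ref{thm:walk} analyzes the new estimator based on returning walks. Theorem~\ref{thm:plug} shows that $\cc(G_\Omega)$ is itself accurate once $t\lambda$ is large, whatever the degrees are. Our main result, Theorem~\ref{thm:minimax}, combines these methods with a lower bound. It characterizes when an error of $o(N/\lambda)$ is possible. It also determines the exponent of the minimax risk up to a constant factor, outside one range of small gaps described in Section~\ref{sec:conclusion}.

\section{Unbiased estimator of the heat trace of a graph Laplacian}\label{sec:heat}

Give every vertex of $G$ an independent Poisson clock of rate one. The set of vertices that ring during $[0,t]$ has the law of $\Omega$, and we identify the two. Given $\Omega$, the estimator can generate the rings in $[0,t]$ by drawing, for each sampled vertex, a Poisson process conditioned to be nonempty.

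Place one token on each vertex at time zero and apply the following rule:
\begin{center}
\emph{when $v$ rings, every token standing on a neighbor of $v$ jumps to $v$.}
\end{center}
A given token jumps to each neighbor at rate one, so its transition matrix at time $s$ is $e^{-sL}$. Tokens that meet stay together. Call a token \emph{$s$-returning} if it has jumped by time $s$ and stands on its starting vertex at time $s$. Let $Y_s$ be the number of $s$-returning tokens.

An $s$-returning token visits only vertices that ring by time $s$. This includes its starting vertex, since it jumps back there. For $s\le t$ we can therefore compute $Y_s$ by running the rule on $G_\Omega$ alone. No degrees have to be estimated and no sampling weights appear.

\begin{lemma}\label{lem:heat}
For every $s>0$, $\ \E[Y_s]=\cE(e^{-sx})$ and $\Var(Y_s)\le Ns(4+12sd)$.
\end{lemma}

All lemmas, as well as Proposition~\ref{pro:poly}, are proved in the appendix.

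\section{An unbiased estimator of the Schatten norms}

We also use a form of the pattern counts of \cite{KSO18}, in which each degree is expanded as a sum over neighbors:
\begin{equation}\label{eq:entry}
L_{xy}=\sum_{v\sim x}\big(\ind(y=x)-\ind(y=v)\big).
\end{equation}
Consider a pair $w=(J,(v_0,\dots,v_k))$, where $J\subseteq\{1,\dots,k\}$ and the $v_j$ are vertices. Put $x_0=v_0$, and for $j\ge1$ put $x_j=v_j$ if $j\in J$ and $x_j=x_{j-1}$ otherwise. Call $w$ a \emph{$k$-pattern} if $v_j\sim x_{j-1}$ for all $j\ge1$ and $x_k=x_0$. Let $V_w=\{v_0,\dots,v_k\}$. By \eqref{eq:entry}, $\Tr L^k=\sum_w(-1)^{|J|}$, and the patterns with $J=\emptyset$ contribute $\Tr D^k$. Thus
\[
\hTheta_k\equiv\sum_w(-1)^{|J|}\,p^{-|V_w|}\,\ind(V_w\subseteq\Omega)
\]
is unbiased for $\Tr L^k$. The same sum restricted to $J\ne\emptyset$, denoted by $\hTheta_k^\circ$, is unbiased for $\cE(x^k)$.

\begin{lemma}\label{lem:pattern}
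For $k\ge1$, the variances of $\hTheta_k$ and $\hTheta^\circ_k$ are both at most
\[
(k+1)^2\,\frac{1-p^{k+1}}{p}\sum_i\omega_i(2d_i)^{2k}\Big(1+\frac{\min\{k+1,d_i\}}{pd_i}\Big)^k .
\]
\end{lemma}

\section{Polynomial approximation}

A uniform bound $|f|\le\varepsilon$ on $[\lambda/2,2d]$ gives only a bias of order $\varepsilon N$. Controlling two derivatives as well gains a factor $\lambda$.

\begin{lemma}\label{lem:bias}
Let $f\in C^2[0,2d]$ satisfy $f(0)=1$ and $x^j|f^{(j)}(x)|\le\varepsilon$ for $j=0,1,2$ and $x\in[\lambda/2,2d]$. Then $|\cE(f)-\cc(G)|\le24\,\varepsilon N/\lambda$.
\end{lemma}

Let $T_r$ be the Chebyshev polynomial of degree $r$, and let $\|Q\|_1$ be the sum of the absolute values of the coefficients of a polynomial $Q$. For an integer $m\ge1$ and $\delta\in(0,1/2]$ we use a power of the Fej\'er kernel,
\[
Q_{m,\delta}(y)\equiv\Big(\frac{1-T_r(1-2y)}{2r^2y}\Big)^{\lfloor m/r\rfloor},\qquad r=\lceil3/\sqrt\delta\,\rceil .
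\]

\begin{propo}\label{pro:poly}
The polynomial $Q=Q_{m,\delta}$ has degree at most $m$, and satisfies $Q(0)=1$, $\|Q\|_1\le6^m$, and
\[
y^j|Q^{(j)}(y)|\le Ce^{-m\sqrt\delta/4}\qquad\text{for }j=0,1,2\text{ and }y\in[\delta,1/2].
\]
\end{propo}

To obtain a combination of exponentials, set
\begin{equation}\label{eq:y}
y(x)=\frac{1-e^{-tx/m}}{2(1-e^{-2td/m})},\qquad \delta=y(\lambda/2),\qquad Q_{m,\delta}(y(x))=\sum_{j=0}^mb_je^{-jtx/m}.
\end{equation}
The \emph{walk estimator} is $\hcc_{\rm walk}\equiv\sum_{j=1}^mb_jY_{jt/m}$.

For a direct comparison with \eqref{eq:kso} we also define the \emph{pattern estimator}
\[
\hcc_{\rm pat}\equiv N+\sum_{k=1}^m\frac{a_k}{\beta^k}\hTheta_k,\qquad\text{where}\quad
P(x)=1+\sum_{k=1}^ma_kx^k=\frac{T_m\big(\frac{1+\alpha-2x}{1-\alpha}\big)}{T_m(1/\gamma)} .
\]

\section{Main results}

We begin with three bounds that hold for each individual graph.

\begin{thm}\label{thm:pattern}
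With the notation and hypotheses of \eqref{eq:kso}, for every $m\ge1$,
\[
\E\big[(\hcc_{\rm pat}-\cc(G))^2\big]\le\frac{C^m(1-p^m)}{p\beta^2}\sum_i\omega_id_i^2\Big(1+\frac{\min\{m,d_i\}}{pd_i}\Big)^m+N^2\min\big\{\gamma^{2m},\,4e^{-4m\sqrt\alpha}\big\}.
\]
\end{thm}

Since $(1+m/x)^m\le(2m)^m(1+x^{1-2m})$, this implies \eqref{eq:kso} with $(Cm)^m$ in place of $2^{m^2}$ and $\omega_i$ in place of $\omega_i^2$. In addition, the power of $1/(pd_i)$ drops from $2m-1$ to $m$, and the bias decays at rate $\sqrt\alpha$ instead of $\alpha$.

\begin{thm}\label{thm:walk}
For every $m\ge1$,
\[
\E\big[(\hcc_{\rm walk}-\cc(G))^2\big]\le Nt(4+12td)\Big[6\Big(1+\frac m{td}\Big)\Big]^{2m}+C\Big(\frac N\lambda\Big)^2e^{-m\sqrt\delta/2},
\]
where $\delta$ is given by \eqref{eq:y} and satisfies $8\delta\ge\max\big\{\lambda/d,\ \min\{1,t\lambda/m\}\big\}$.
\end{thm}

The second lower bound on $\delta$ does not involve $d$, so the bias can be small even when the normalized gap $\lambda/d$ is tiny. The estimator is also cheap. A sampled vertex rings $t/p\le1+t$ times on average, and each ring merges the groups of tokens on its sampled neighbors. Once the rings are sorted, all $m$ counts take an expected $O\big((1+t)(|\Omega|+|E(G_\Omega)|)+m|\Omega|\big)$ union--find operations.

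\begin{thm}\label{thm:plug}
With no assumption on the maximum degree,
\[
\E\,|\cc(G_\Omega)-\cc(G)|\le C\,\frac N\lambda\,e^{-t\lambda/80}.
\]
\end{thm}

In particular, $\cc(G_\Omega)=\cc(G)$ with high probability once $p\ge C\log N/\lambda$.

We now turn to the best possible accuracy. Define $R^*=\inf_{\hcc}\sup_G\E[(\hcc-\cc(G))^2]$, where $G$ ranges over the graphs with $N$ vertices, no isolated vertices, degrees at most $d$ and gap at least $\lambda$. Estimators may be randomized. This does not change $R^*$, since averaging over the extra randomness cannot increase the risk. Put
\[
\ell=\log\frac Nd,\qquad \rho=\frac{\min\{\ell,d\}}{td},\qquad \Lambda=\log(e+\rho),
\]
and
\begin{equation}\label{eq:Phi}
\Phi\equiv t\lambda+\sqrt{t\lambda\ell}+\sqrt{\frac\lambda d}\;\frac{\ell}{\Lambda}\,.
\end{equation}

\begin{thm}\label{thm:minimax}
There is an absolute constant $C_0$ such that, for all integers $N,d$ and real $\lambda$ with $1\le\lambda\le d/C_0$ and $d\le N/C_0$, and all $p\in(0,1)$,
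\[
c\Big(\frac N\lambda\Big)^2e^{-C\Gamma\Phi}\;\le\;R^*\;\le\;C\Big(\frac N\lambda\Big)^2e^{-c\Phi},
\qquad\text{where }\ \Gamma=\min\Big\{1+\frac\Phi\lambda,\ \sqrt{\frac d\lambda}\Big\}.
\]
\end{thm}

The two exponents agree up to a constant factor whenever $\Gamma$ is bounded. This holds for all $N,d,p$ when the normalized gap $\lambda/d$ is bounded away from zero, which is the setting emphasized in \cite{KSO18}. It also holds for every value of $\lambda/d$ when $\lambda\ge\ell$ and $p\le1/2$, since then $\Phi\le3\lambda$. Moreover $\Gamma\le1+\Phi$ always. So, over the whole range of the theorem,
\[
R^*=o(N^2/\lambda^2)\quad\text{if and only if}\quad\Phi\to\infty .
\]

When $td\ge\ell$, the exponent is of order $t\lambda+\sqrt{t\lambda\ell}$. This is the exponent of \cite{WY19} with $k=N/\lambda$ and $n=tN$, except that $\log k$ becomes $\log(N/d)$. When $td<\ell$, the last term of \eqref{eq:Phi} determines the order.

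As an example, let $p\le1/2$ and take $K$ components whose sizes, degrees and gaps are all of the same order $\omega$, like the dense Erd\H os--R\'enyi components in the experiments of \cite{KSO18}. With $\beta$ of order $\omega$, the variance term of \eqref{eq:kso} is at least of order $K\omega^2/p$. That bound gives a vanishing relative error only if $K\gg N^{2/3}$. In Theorem~\ref{thm:minimax} we have $\ell=\log K+O(1)$, and the relative error vanishes whenever $K\to\infty$ and $p\omega\ge K^{-o(1)}$, for any $\omega$. Thus $K^{1-o(1)}$ sampled vertices suffice, even though most components may then be missed entirely.

\section{Conclusion}\label{sec:conclusion}

A vertex sample of rate $p$ carries the random walk on the original graph up to time $t$. Extrapolating from the numbers of returning walks gives an accurate estimate of the number of components. Together with the plug-in count for large $t\lambda$ and pattern counts for $d<\ell$, it attains the exponent $\Phi$. Two limitations remain.

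\bigskip\noindent
{\bf Small gaps.}
If $\lambda$ is much smaller than both $d$ and $\Phi$, the exponents in Theorem~\ref{thm:minimax} differ by the unbounded factor $\Gamma$. We do not know the true order in this range.

\bigskip\noindent
{\bf Constants and tuning.}
We have not optimized the constants in the exponents. As in \cite{KSO18}, the walk and pattern estimators need bounds on the gap and the degrees as input.

\section{Proofs}

We use repeatedly that $\Var(\sum_jc_jZ_j)\le(\sum_j|c_j|)^2\max_j\Var(Z_j)$, and that $1/(1-e^{-u})\le1+1/u$ for $u>0$.

\subsection{Proof of Theorem \ref{thm:pattern}}

The mean of $\hcc_{\rm pat}$ is $\Tr P(L/\beta)$. We have $P(0)=1$ and $|P|\le1/T_m(1/\gamma)$ on $[\alpha,1]$, so the bias is at most $N/T_m(1/\gamma)$. For $x\ge1$,
\[
\max\Big\{x^m,\ \tfrac12\big(x+\sqrt{x^2-1}\big)^m\Big\}\le T_m(x)\le(2x)^m .
\]
At $x=1/\gamma$ we have $x+\sqrt{x^2-1}=(1+\sqrt\alpha)/(1-\sqrt\alpha)\ge e^{2\sqrt\alpha}$, which gives the bias term.

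The zeros of $P$ are positive, so its coefficients alternate in sign and $\|P\|_1=P(-1)\le\big(2\frac{3+\alpha}{1+\alpha}\big)^m\le6^m$. The variance is therefore at most $36^m\max_{1\le k\le m}\beta^{-2k}\Var(\hTheta_k)$. Apply Lemma~\ref{lem:pattern} with $(2d_i/\beta)^{2k}\le4d_i^2/\beta^2$, $\ 1-p^{k+1}\le2(1-p^m)$ and $k+1\le2m$. \qed

\subsection{Proof of Theorem \ref{thm:walk}}

Let $f(x)=Q_{m,\delta}(y(x))$. By Lemma~\ref{lem:heat} and $\cE(1)=0$, the mean of $\hcc_{\rm walk}$ is $\cE(f)$. The function $y$ maps $[\lambda/2,2d]$ onto $[\delta,1/2]$. From $e^u-1\ge\max\{u,u^2/2\}$ we get $0\le xy'\le y$ and $x^2|y''|\le2y$. By the chain rule and Proposition~\ref{pro:poly}, Lemma~\ref{lem:bias} applies with $\varepsilon=Ce^{-m\sqrt\delta/4}$. This gives the bias term.

As a polynomial in $e^{-tx/m}$, the function $y$ has $\|y\|_1=1/(1-e^{-2td/m})\le1+m/(td)$. Hence $\sum_j|b_j|\le[6(1+m/(td))]^m$, and Lemma~\ref{lem:heat} gives the variance term.

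Finally, concavity of $y$ gives $\delta\ge\lambda/(8d)$, and also $\delta\ge\frac12(1-e^{-t\lambda/(2m)})\ge\frac18\min\{1,t\lambda/m\}$. \qed

\subsection{Proof of Theorem \ref{thm:plug}}

The bound is additive over components, so let $G$ be connected. Use the clocks of Section~\ref{sec:heat} and divide time into rounds of length $2/\lambda$. Let $W_j$ be the set of vertices that ring in the first $j$ rounds, and put $X_j=(\cc(G_{W_j})-1)_+$, so that $X_0=0$.

Let $G_{W_j}$ have $k$ components. Enlarge them to disjoint sets $B_1,\dots,B_k$ by assigning each vertex outside $W_j$ that has a neighbor in $W_j$ to one adjacent component, using a fixed rule. Let $\nu_j$ count the vertices of $W_{j+1}$ that lie in no $B_i$. Such a vertex rings in round $j+1$, while none of its neighbors rang in an earlier round. By \eqref{eq:basic},
\[
\E[\nu_j]\le(2N/\lambda)\,e^{-j}.
\]
These $\nu_j$ vertices and the sets $B_i\cap W_{j+1}$ partition $W_{j+1}$ into connected pieces. Call $B_i$ \emph{linked} if an edge of $G_{W_{j+1}}$ has exactly one end in $B_i$. Merging $r\ge2$ pieces lowers their number by $r-1\ge r/2$, so
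\begin{equation}\label{eq:merge}
\cc(G_{W_{j+1}})\le k+\nu_j-\tfrac12\#\{i:B_i\text{ is linked}\}.
\end{equation}

Condition on the first $j$ rounds. We claim that each $B=B_i$ with $|B|\le N/2$ is linked with probability at least $1/20$. If $|B|\le\lambda/4$, a vertex of $B\cap W_j$ has at least $\lambda/4$ neighbors outside $B$, and one of them rings in round $j+1$ with probability at least $1-e^{-1/2}$.

If $|B|>\lambda/4$, start a fresh token at each vertex of $B$ and run the tokens for the first half of round $j+1$. Let $F\subseteq B$ be the set of vertices whose tokens end outside $B$. The gap gives
\[
\E|F|=\one_B^\top(I-e^{-L/\lambda})\one_B\ge(1-e^{-1})\,|B|\,(1-|B|/N)\ge|B|/4 .
\]
If a vertex of $F$ rings in the second half of the round, the whole path of its token lies in $W_{j+1}$, and $B$ is linked. By concavity, this has probability
\[
\E\big[1-e^{-|F|/\lambda}\big]\ge\frac{\E|F|}{|B|}\big(1-e^{-|B|/\lambda}\big)\ge\frac{1-e^{-1/4}}4\ge\frac1{20}.
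\]
This proves the claim.

All but at most one of the sets $B_i$ have size at most $N/2$. Hence \eqref{eq:merge} gives $\E[X_{j+1}]\le\frac{39}{40}\E[X_j]+(2N/\lambda)e^{-j}$, and so $\E[X_j]\le C(N/\lambda)e^{-j/40}$. For $j=\lfloor t\lambda/2\rfloor$ we have $W_j\subseteq\Omega\subseteq W_{j+1}$, and the same partition shows that $(\cc(G_\Omega)-1)_+\le X_j+\nu_j$. Finally, $\cc(G_\Omega)=0$ has probability $e^{-tN}\le(N/\lambda)e^{-t\lambda}$, because $N\ge\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}: upper bound}

Write $\bar R=R^*\lambda^2/N^2$, and let $\Phi_1,\Phi_2,\Phi_3$ be the three terms of \eqref{eq:Phi}. By \eqref{eq:basic}, $\bar R\le1$. It suffices to prove $\bar R\le Ce^{-c\Phi_i}$ for each $i$.

The estimator $\min\{\cc(G_\Omega),N/\lambda\}$ errs by at most $\min\{N/\lambda,|\cc(G_\Omega)-\cc(G)|\}$. Theorem~\ref{thm:plug} therefore gives $\bar R\le Ce^{-c\Phi_1}$. If $t\lambda\ge\ell$, then $\Phi_1$ is the largest term and we are done. Assume from now on that $t\lambda<\ell$.

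Put $\Lambda'=\log(e+\ell/(td))$ and $\theta=\max\{\lambda/d,\,t\lambda/\ell\}\le1$. We claim that
\begin{equation}\label{eq:mid}
\bar R\le C\exp\big(-c\sqrt\theta\,\ell/\Lambda'\big).
\end{equation}
Let $m=\lfloor\ell/(12\Lambda')\rfloor$. If $m=0$, the claim follows from $\bar R\le1$. Otherwise apply Theorem~\ref{thm:walk}. As $m\le\ell$, we have $8\delta\ge\theta$, so the bias term has the required size. Also $[6(1+m/(td))]^{2m}\le e^{6m\Lambda'}\le e^{\ell/2}$. The variance term divided by $(N/\lambda)^2$ is thus at most
\[
e^{-\ell/2}\,t\lambda\,(4\lambda/d+12t\lambda)\le16\,\ell^2e^{-\ell/2}\le Ce^{-\ell/4},
\]
which proves \eqref{eq:mid}.

With $u=\max\{1,\ell/(td)\}$ we have $\sqrt\theta\,\ell=\Phi_2\sqrt u$ and $\Lambda'\le2\sqrt u$. So \eqref{eq:mid} handles $\Phi_2$. If $d\ge\ell$, then $\Lambda'=\Lambda$ and \eqref{eq:mid} handles $\Phi_3$ too.

It remains to treat $\Phi_3$ when $d<\ell$. Here $\Lambda=\log(e+1/t)\ge\log(1/p)$. Let $m=\lfloor\ell/(14\Lambda)\rfloor$; again we may assume $m\ge1$. Write $Q_{m,\lambda/(8d)}(y)=\sum_kq_ky^k$ and use the estimator $\sum_{k\ge1}q_k(4d)^{-k}\hTheta_k^\circ$. By Proposition~\ref{pro:poly} and Lemma~\ref{lem:bias}, its bias is at most $C(N/\lambda)e^{-c\Phi_3}$. By Lemma~\ref{lem:pattern} and $(k+1)^2\le4^k$, its variance is at most
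\[
36^m\,Np^{-1}(2/p)^m\le N(72/p^2)^m\le Ne^{7m\Lambda}\le Ne^{\ell/2}\le(N/\lambda)^2\,\ell e^{-\ell/2}.
\]
The last step uses $\lambda^2/d\le d<\ell$. Since $\Phi_3\le\ell$, the upper bound follows. \qed

\subsection{Proof of Theorem \ref{thm:minimax}: lower bound}

We use graphs whose connectivity depends on a hidden set of vertices. A \emph{block} with parameters $(M,h,\Delta)$ is a family of graphs $(H_S)_{S\subseteq U}$ on a common vertex set, where $U$ is a set of $M$ of these vertices, such that:
\begin{enumerate}
\item[(i)] the subgraph of $H_S$ induced on any set $W$ depends on $S$ only through $S\cap W$;
\item[(ii)] if $S=\emptyset$ or $|S|\ge h$, then $H_S$ has no isolated vertices, degrees at most $d$ and gap at least $\lambda$;
\item[(iii)] $H_\emptyset$ has $\Delta+1$ components, and $H_S$ is connected if $|S|\ge h$.
\end{enumerate}
The next two lemmas assume the hypotheses of Theorem~\ref{thm:minimax}, with $C_0$ large.

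\begin{lemma}\label{lem:test}
Suppose that $n\ge1$ copies of a block with $1\le h\le M/2$ have at most $N/2$ vertices in total. Then $R^*\ge\Delta^2e^{-th}/4$. Moreover, there is an absolute constant $C_1\ge1$ such that, for every integer $1\le m\le M/4$ with $n(C_1tM/m)^m\le1$,
\begin{equation}\label{eq:test}
R^*\ge c\,(n\Delta)^2\exp\Big(-C\big(m\sqrt{h/M}+m^2/M\big)\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:block}
Blocks of the following two types exist.
\begin{enumerate}
\item[(A)] For $h=\max\{2,\lceil\lambda\rceil\}$ and every integer $M\in[2h,d/2]$, a block with at most $d$ vertices and $\Delta\ge d/(8\lambda)$.
\item[(B)] For $M=j\lfloor d/4\rfloor$ with $j\ge4$ even, a block with $2M$ vertices, $h=M/2$ and $\Delta=1$.
\end{enumerate}
\end{lemma}

With type (A) we take $n=\lfloor N/(2d)\rfloor$, so that $n\le e^\ell$ and $n\Delta\ge cN/\lambda$. Here $\lambda\le h\le2\lambda$. Suppose that $m$ and $M$ meet the conditions of both lemmas and that
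\begin{equation}\label{eq:z}
z\equiv m\sqrt{h/M}\le C(1+\Phi).
\end{equation}
Then $z/h\le C(1+\Phi/\lambda)$, and $m\le M$ gives $z/h\le\sqrt{M/h}\le\sqrt{d/\lambda}$. Thus $z/h\le C\Gamma$. Using $1\le\Gamma\le1+\Phi$, the quantity in the exponent of \eqref{eq:test} is
\[
z+z^2/h\le C(1+\Phi)\Gamma\le C(1+2\Gamma\Phi),
\]
and the theorem follows. So with type (A) it is enough to verify those conditions and \eqref{eq:z}.

Fix an absolute constant $\rho_0\ge14C_1$ such that
\begin{equation}\label{eq:rho}
\frac{x}{14C_1\log(e+x)}\ge\sqrt{e+x}\qquad\text{for all }x\ge\rho_0,
\end{equation}
and let $t_0=1/(32\rho_0)$.

\medskip\noindent
\emph{Case 1: $t>t_0$ or $t\lambda>t_0\ell$.}
The first bound of Lemma~\ref{lem:test}, with type (A), gives $R^*\ge c(N/\lambda)^2e^{-2\ell-2t\lambda}$. We need only $\ell\le C\Gamma\Phi$. This is clear if $t\lambda>t_0\ell$. If $t>t_0$, it follows from $\Phi^2/\lambda\ge t_0\ell$ and $\Phi\sqrt{d/\lambda}\ge\ell/\log(e+1/t_0)$.

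\medskip\noindent
\emph{Case 2: $t\le t_0$, $t\lambda\le t_0\ell$ and $\rho\le\rho_0$.}
Since $1/t>\rho_0$, we must have $\rho=\ell/(td)$. Use type (A) with $m=\lceil\ell\rceil$ and $M=\lfloor\ell/(2\rho_0t)\rfloor$. Then $M\le d/2$ and
\[
M\ge\frac{\ell}{4\rho_0t}\ge8\max\{\ell,\lambda\}\ge\max\{4m,2h\}.
\]
Also $C_1tM/m\le1/e$, so $n(C_1tM/m)^m\le1$. Finally $z\le C\sqrt{t\lambda\ell}$, which gives \eqref{eq:z}.

\medskip\noindent
\emph{Case 3: $\rho>\rho_0$.}
Let $m=\lceil2\ell/\Lambda\rceil$. By \eqref{eq:rho},
\begin{equation}\label{eq:suff}
\frac m{tM}\ge\frac{\rho}{14\Lambda}\quad\Longrightarrow\quad\Big(\frac{C_1tM}m\Big)^m\le e^{-m\Lambda/2}\le e^{-\ell}.
\end{equation}
If $m\le d/10$, use type (A) with $M=\lfloor d/2\rfloor\ge\max\{4m,2h\}$. The premise of \eqref{eq:suff} holds because $\rho\le\ell/(td)$. Also $z\le C(1+\ell/\Lambda)\sqrt{\lambda/d}$, which gives \eqref{eq:z}.

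If $m>d/10$, use type (B) with the smallest available $M\ge4m$. Then $M\le4m+d\le14m$, so the premise of \eqref{eq:suff} holds because $\rho\le1/t$. For large $C_0$ we have $M\le14(2\ell+1)\le N/4$. Hence $n=\lfloor N/(4M)\rfloor$ satisfies $cN/m\le n\le e^\ell$. Absorbing the factor $m^{-2}$ into the exponential, \eqref{eq:test} gives
\[
R^*\ge cN^2e^{-Cm}\ge c(N/\lambda)^2e^{-Cm}.
\]
Since $m\ge2$, we have $m\le4\ell/\Lambda\le4\Phi\sqrt{d/\lambda}$. Consequently also $m\le10m^2/d\le160\,\Phi^2/\lambda$. Together these give $m\le C\Gamma\Phi$. \qed

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:heat}}

\emph{The mean.} The token from $u$ stands on $u$ at time $s$ with probability $(e^{-sL})_{uu}$, and has never jumped with probability $e^{-s\deg(u)}$. Summing the differences gives $\E[Y_s]=\cE(e^{-sx})$. The starting vertex of an $s$-returning token rings by time $s$, so $\E[Y_s]\le Ns$.

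\medskip\noindent
\emph{Two trace bounds.} Let $\sigma_1,\dots,\sigma_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $\psi_i$, and define
\[
\eta(x)=\sum_i(x-\sigma_i)_+-\sum_u(x-\deg(u))_+ .
\]
Since $\deg(u)=\sum_i\psi_i(u)^2\sigma_i$, Jensen's inequality gives $\eta\ge0$. Since $\Tr L=\Tr D$, the function $\eta$ vanishes for $x\ge2d$, and $\cE$ vanishes on affine functions. For $f\in C^2[0,2d]$, Taylor's formula shows that $f(y)-\int_0^{2d}(x-y)_+f''(x)\,dx$ is affine in $y\in[0,2d]$. Hence
\begin{equation}\label{eq:shift}
\cE(f)=\int_0^{2d}f''(x)\,\eta(x)\,dx .
\end{equation}
For $f(x)=e^{-sx}$, the bound $\E[Y_s]\le Ns$ becomes
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-sx}\eta(x)\,dx\le N/s\qquad\text{for all }s>0 .
\end{equation}
As $(xe^{-sx})''\le s^2xe^{-sx}\le se^{-sx/2}$, equations \eqref{eq:shift} and \eqref{eq:laplace} give
\begin{equation}\label{eq:tr1}
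\cE(xe^{-sx})\le2N .
\end{equation}

Distinct $s$-returning tokens end on distinct vertices, so they occupy distinct vertices at all times in $[0,s]$. Each ring therefore moves at most one of them. The expected total number of their jumps in $[0,s]$ is
$\int_0^s\Tr(e^{-\tau L}Ae^{-(s-\tau)L})\,d\tau=s\Tr(Ae^{-sL})$,
and the expected number of rings is $Ns$. Thus
\begin{equation}\label{eq:tr2}
\Tr(Ae^{-sL})\le N .
\end{equation}

\medskip\noindent
\emph{The variance.} Let $\nabla_{v,\tau}Y_s$ be the change in $Y_s$ caused by adding a ring of $v$ at time $\tau$. The Poincar\'e inequality for square-integrable functions of a Poisson process \cite[Theorem 18.7]{LP17} states that
\[
\Var(Y_s)\le\sum_v\int_0^s\E\big[(\nabla_{v,\tau}Y_s)^2\big]\,d\tau .
\]
The added ring affects only the tokens standing on neighbors of $v$ at time $\tau$. Let $Z_{v,\tau}$ be the number of these that are $s$-returning without the added ring. With the added ring they all merge, so at most one of them is $s$-returning. Hence $(\nabla_{v,\tau}Y_s)^2\le1+Z_{v,\tau}^2$.

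Let $n_v$ be the number of neighbors of $v$ that ring by time $s$. The $s$-returning tokens occupy distinct vertices, all of which ring by time $s$, so $Z_{v,\tau}\le n_v$. Using $x^2\le3e^{x/2}$ for $x\ge0$,
\[
Z_{v,\tau}^2\le4sd\,Z_{v,\tau}+n_v^2\,\ind(n_v>4sd)\le4sd\,Z_{v,\tau}+3e^{n_v-2sd}.
\]
The variable $n_v$ is binomial with mean at most $sd$, so $\E[e^{n_v}]\le e^{(e-1)sd}$. It follows that $\E[Z_{v,\tau}^2]\le4sd\,\E[Z_{v,\tau}]+3$.

Finally, $\sum_vZ_{v,\tau}$ is the sum of the degrees of the vertices occupied at time $\tau$ by the $s$-returning tokens. By \eqref{eq:tr1} and \eqref{eq:tr2},
\[
\sum_v\E[Z_{v,\tau}]=\Tr\big(e^{-\tau L}De^{-(s-\tau)L}\big)-\Tr(De^{-sD})=\Tr(Ae^{-sL})+\cE(xe^{-sx})\le3N .
\]
Therefore $\Var(Y_s)\le s(4N+12sdN)$. \qed

\subsection{Proof of Lemma \ref{lem:pattern}}

The terms of two patterns $w,w'$ have covariance of absolute value $p^{-|V_w\cap V_{w'}|}-1$. This is zero if the two vertex sets are disjoint. Otherwise it is at most
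\begin{equation}\label{eq:cov}
(1-p^{k+1})\prod_{j=0}^kp^{-\ind(v_j'\in V_w)},
\end{equation}
where $w'=(J',(v_0',\dots,v_k'))$.

A set $J$ defines a tree on $\{0,\dots,k\}$, in which $j\ge1$ is joined to the largest element of $J\cup\{0\}$ below $j$. In a pattern, $j\mapsto v_j$ is a homomorphism from this tree to $G$. The $i$-th component therefore contains at most $\omega_i(2d_i)^k$ patterns.

Fix one of them, $w$, and sum the product in \eqref{eq:cov} over the patterns $w'$ that meet it. There are $2^k$ choices of $J'$. There are at most $(k+1)^2$ choices of an index $j$ and a value $v_j'\in V_w$, and this vertex has weight $1/p$. Root the tree at $j$ and choose the other $k$ vertices outward. Each is a neighbor of a vertex already chosen, so its options have total weight at most $d_i+\min\{k+1,d_i\}/p$. Multiplying these bounds and summing over $w$ proves the claim for $\hTheta_k$. We bounded absolute values, so the claim also holds for $\hTheta_k^\circ$. \qed

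\subsection{Proof of Lemma \ref{lem:bias}}

Let $a=\lambda/2$. By the gap and \eqref{eq:basic}, $\eta(x)=\cc(G)\,x$ on $[0,a]$. Integrating by parts over this interval in \eqref{eq:shift} gives
\[
\cE(f)-\cc(G)=\cc(G)\big(af'(a)-f(a)\big)+\int_a^{2d}f''(x)\eta(x)\,dx .
\]
The first term has absolute value at most $2\varepsilon N/\lambda$. Taking $s=1/y$ in \eqref{eq:laplace} gives $\int_0^y\eta\le eNy$ for all $y>0$. Splitting into dyadic intervals, the integral has absolute value at most
\[
\sum_{j\ge0}\frac{\varepsilon}{(2^ja)^2}\,eN2^{j+1}a=\frac{8e\,\varepsilon N}\lambda .
\]
Since $2+8e<24$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:test}}

Take $n$ disjoint copies of the block. At least $N/2$ vertices remain, and we split them into fixed cliques with sizes between $d/3$ and $d$. If the set $S$ of each copy is empty or has size at least $h$, the resulting graph belongs to the class defining $R^*$. Its number of components is a constant plus $\Delta$ times the number of copies with $S=\emptyset$. The argument below allows the estimator to see vertex labels.

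For the first bound, compare two graphs that differ in one copy only, where $S$ is either empty or a fixed set of size $h$. With probability $e^{-th}$ the sample misses this set, and then the observations coincide by (i). On this event the two squared errors sum to at least $\Delta^2/2$. Hence $R^*\ge\Delta^2e^{-th}/4$.

For the second bound we use the theorem of Coppersmith and Rivlin \cite{CR92}: there are absolute constants $a,b>0$ such that a real polynomial of degree at most $m\le r/2$ that is bounded by $1$ in absolute value on $\{0,1,\dots,r\}$ is bounded by $ae^{bm^2/r}$ on $[0,r]$. Let $P$ be any polynomial of degree at most $m$ with $|P|\le1$ on $\{h,\dots,M\}$. Apply the theorem with $r=M-h\ge M/2\ge2m$. Then apply the classical fact that, among polynomials of degree at most $m$ bounded by $1$ on $[-1,1]$, $T_m$ is largest in absolute value outside that interval. Since $T_m(1+x)\le e^{m\sqrt{2x}}$ for $x\ge0$,
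\[
|P(0)|\le ae^{2bm^2/M}\,T_m\Big(1+\frac{2h}{M-h}\Big)\le B\equiv a\exp\Big(\frac{2bm^2}M+3m\sqrt{\frac hM}\Big).
\]
By the Hahn--Banach theorem there is a signed measure $\mu=\mu_+-\mu_-$ on $\{h,\dots,M\}$, of total variation norm at most $B$, such that $\int P\,d\mu=P(0)$ for all $P$ of degree at most $m$. Let $Z\le B$ be the mass of $\mu_+$. Taking $P=1$ shows that $\mu_-$ has mass $Z-1$. With $\delta_0$ the unit mass at zero,
\[
\pi_0=(\delta_0+\mu_-)/Z\qquad\text{and}\qquad\pi_1=\mu_+/Z
\]
are probability measures with the same first $m$ moments. They satisfy $\pi_0(\{0\})\ge1/B$ and $\pi_1(\{0\})=0$.

Under prior $i\in\{0,1\}$, each copy independently draws $x$ from $\pi_i$ and then a uniform subset $S\subseteq U$ of size $x$. The prior means of $\cc(G)$ differ by at least $n\Delta/B$. For $W'\subseteq W\subseteq U$,
\[
\Pr(S\cap W=W'\mid x)=\frac{(x)_{|W'|}\,(M-x)_{|W|-|W'|}}{(M)_{|W|}},
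\]
where $(x)_k$ is the falling factorial. This is a polynomial of degree $|W|$ in $x$. By (i), given any sample that contains at most $m$ vertices of $U$ in each copy, the observation has the same law under both priors. The total variation distance between the two laws of the observation is thus at most
\[
n\binom Mmp^m\le n\Big(\frac{etM}m\Big)^m\le\Big(\frac e{C_1}\Big)^m\le\frac1{2B}.
\]
The last step holds for a large absolute $C_1$, because $m,h\le M$ implies $B\le C^m$.

All possible values of $\cc(G)$ lie in an interval of length $n\Delta$, and we may assume that the estimator takes values in it. Its means under the two priors then differ by at most $n\Delta/(2B)$. Under one of the priors its mean error is therefore at least $n\Delta/(4B)$ in absolute value. So $R^*\ge(n\Delta/(4B))^2$. \qed

\subsection{Proof of Lemma \ref{lem:block}}

\emph{Type (A).} Let $U$ be a clique on $M$ vertices. Let $X$ consist of $\Delta=\lfloor d/(2h)\rfloor\ge d/(8\lambda)$ disjoint cliques on $h$ vertices each. Form $H_S$ by joining each vertex of $S$ to all of $X$. There are $\omega\le d$ vertices, and (i) and (iii) are clear. The graph $H_\emptyset$ has gap $h\ge\lambda$. The vertices of $S$ are adjacent to all other vertices, so the edges of the complement $\overline{H_S}$ lie within a set of $\omega-|S|$ vertices. Hence $\|L(\overline{H_S})\|\le\omega-|S|$. On vectors orthogonal to $\one$ we have $L(H_S)=\omega I-L(\overline{H_S})$. So $H_S$ has gap at least $|S|$, which proves (ii).

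\medskip\noindent
\emph{Type (B).} There is an absolute $c_0\in(0,1]$ such that, for every even $j\ge4$, some connected cubic graph on $j$ vertices has gap at least $c_0$. For large $j$ this follows from Cheeger's inequality, because random cubic graphs have edge expansion bounded away from zero with high probability \cite{Bol88}. The finitely many remaining $j$ only affect $c_0$.

Let $b=\lfloor d/4\rfloor$. Replace each vertex of such a graph by a class of $b$ independent vertices, and each edge by a complete bipartite graph. The result has $M$ vertices and degree $3b$. Its Laplacian eigenvalues are $3b$ and $b$ times the original ones, so it is connected with gap at least $c_0b$. Let $X$ and $U$ be two copies of it. Form $H_S$ by joining each vertex of $S\subseteq U$ to the $b$ vertices of the corresponding class of $X$. All degrees are at most $4b\le d$, and (i) and (iii) are clear.

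Let $|S|\ge M/2$ and $\phi\perp\one$. Write $\phi=a(\one_X-\one_U)+g$, where $g$ sums to zero on both $X$ and $U$. Then $\|\phi\|^2=2Ma^2+\|g\|^2$. The edges inside $X$ and $U$ contribute at least $c_0b\|g\|^2$ to $\phi^\top L\phi$. There are $b|S|$ edges between $X$ and $U$, and at most $b$ of them meet any vertex. Using $(y+z)^2\ge y^2/2-z^2$, these edges contribute
\[
\sum_{x\in X,\,u\in U,\,x\sim u}(2a+g_x-g_u)^2\ge2a^2b|S|-2b\|g\|^2\ge bMa^2-2b\|g\|^2 .
\]
This contribution is nonnegative, so we may keep only a fraction $c_0/4$ of it. We obtain
\[
\phi^\top L\phi\ge\frac{c_0b}2\|g\|^2+\frac{c_0b}4Ma^2\ge\frac{c_0b}8\|\phi\|^2 .
\]
For large $C_0$ we have $c_0b/8\ge\lambda$, which proves (ii). \qed

\subsection{Proof of Proposition \ref{pro:poly}}

Write $g(y)=(1-T_r(1-2y))/2$, $F(y)=g(y)/(r^2y)$ and $k=\lfloor m/r\rfloor$, so that $Q=F^k$. The polynomial $F$ has degree $r-1$, and $F(0)=1$ because $T_r'(1)=r^2$. The zeros of $T_r(1-2y)$ are positive, so
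\[
\|F\|_1\le\|T_r(1-2y)\|_1=T_r(3)\le6^r .
\]
As $\|\cdot\|_1$ is submultiplicative, the first three assertions follow.

Let $y\in[\delta,1/2]$, $z=r\sqrt y\ge3$ and $x=1-2y$, so that $1-x^2\ge2y$. We use the standard facts $|T_r(x)|\le1$, $|T_r'(x)|\le r/\sqrt{1-x^2}$ and $(1-x^2)T_r''=xT_r'-r^2T_r$. They give $|g|\le1$, $y|g'|\le z$ and $y^2|g''|\le2z^2$. Hence
\[
|F|\le z^{-2},\qquad y|F'|=\frac{|yg'-g|}{z^2}\le\frac2z,\qquad y^2|F''|=\frac{|y^2g''-2yg'+2g|}{z^2}\le6 .
\]
For $k\ge1$ and $j=0,1,2$ it follows that
\[
y^j|Q^{(j)}(y)|\le6k^2z^{2-2k}\le6k^29^{1-k}\le Ce^{-k}.
\]
The bound $Ce^{-k}$ also holds for $k=0$, when $Q=1$. Finally, $r\le4/\sqrt\delta$ gives $k\ge m\sqrt\delta/4-1$. \qed

\end{document}
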